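# One Matrix Product is All You Need: On the Proof of Query Weight Elimination in Self-Attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Karbevski & Mijoski (2026) prove that, in a normalisation-free transformer with skip connections only around attention, all invertible query matrices can be set to $I_d$ without changing the output. Their proof carries a different basis through each layer. We give a shorter proof in which nothing is carried. When the network is cut at the hidden activations of its MLPs, each piece depends on its weights through a single matrix product, and the theorem amounts to factoring that product differently. We recover the same reduced weights, for tied and untied heads, and show by example that invertibility cannot be dropped. We also shorten the other characterisation in their paper, of when an MLP can absorb its skip connection: rescaling the input reduces the GELU case to the ReLU case, with no use of ridge-function theory.

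## 1 Introduction

The residual stream of a transformer (Vaswani et al., 2017) without normalisation is written to linearly and read from linearly. It can therefore be eliminated from the forward pass, leaving only products of a writing matrix with a reading matrix. We use this to reprove the main theorem of Karbevski & Mijoski (2026), cited below as KM: the attention-skip-only query weight elimination [KM, Theorem B.7].

We obtain two simplifications. **(i) Query elimination without propagation.** KM cut the network between blocks. At those cuts the original and reduced networks have different states, so the proof needs a reparametrisation lemma, a lemma intertwining two bases across a block, and an induction that tracks the basis. We cut just after each MLP activation. There the two networks have the *same* state, and one matrix identity replaces all three steps. **(ii) Skip absorption without ridge functions.** KM treat ReLU and GELU by separate arguments [KM, Theorems E.6 and E.8]. Every solution of the GELU problem also solves the ReLU problem, so one argument suffices.

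Section 2 contains the complete proof of the main theorem. Section 3, which is independent of it, treats skip absorption, and Section 4 discusses extensions and scope. Appendix A derives the single-layer and weight-shared reductions, and Appendix B gives the counterexample for singular queries.

**Related work.** Graef (2024) merges the query matrix into the preceding down-projection in skipless transformers. His argument is the closest to ours, which extends it across the skip by multiplying out the up-projection. Products of writing and reading matrices are the *virtual weights* of Elhage et al. (2021), from whom we take this viewpoint. Ashkboos et al. (2024) and van Nierop (2024) study orthogonal changes of basis in normalised transformers. The theorem and its explicit weights are due to Karbevski & Mijoski (2025; 2026), and their intertwining argument is the only earlier proof we know.

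For skip absorption, the fullest existing proof is that of Mijoski & Karbevski (2026). Its GELU half uses the uniqueness theorem for ridge functions (Pinkus, 2015) and generalised Vandermonde matrices. We keep their sign-flip construction and their counting of neurons, together with the standard device of locating ReLU neurons by their kinks (see, e.g., Petzka et al., 2020). That ReLU is a scaling limit of GELU was already noted by Hendrycks & Gimpel (2016). What we add is the use of this limit to remove the GELU half of the proof.

## 2 The Parameter Reduction

**Notation.** Tokens are rows, $d$ is the embedding dimension, $h$ the number of heads, $d_k=d/h$, and $N$ the MLP width. In layer $\ell$ we abbreviate $W_Q,W_K,W_V,W_O,W_{\rm up},W_{\rm down}$ to $Q_\ell,K_\ell,V_\ell,O_\ell,U_\ell,D_\ell$. With $A^i$ denoting the $i$-th group of $d_k$ columns of $A$, and $M$ the mask, put

$$\mathrm{Att}(A,B,C)=\mathrm{Concat}_{i=1}^h\Big[\mathrm{softmax}\Big(\tfrac{A^i(B^i)^\top}{\sqrt{d_k}}+M\Big)C^i\Big].$$

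Since $(XQ)^i=XQ^i$, multi-head attention is $\mathrm{Att}(XQ,XK,XV)\,O$.

We regard the embedding as a zeroth down-projection. Stack the token and positional embeddings into $D_0=\binom{E}{E_P}$, and let each row of $H_0$ concatenate the one-hot codes of a token and of its position. The *attention-skip-only* transformer, setting (A1) of KM, starts from $X_0=H_0D_0$, computes

$$X_\ell=\sigma\Big(\big[X_{\ell-1}+\mathrm{Att}(X_{\ell-1}Q_\ell,\,X_{\ell-1}K_\ell,\,X_{\ell-1}V_\ell)\,O_\ell\big]U_\ell\Big)D_\ell,\qquad \ell=1,\dots,L,\tag{1}$$

and outputs the logits $X_LW_{LM}$. The head is *tied* if $W_{LM}=E^\top$.

**Theorem 2.1** (Attention-Skip-Only Query Weight Elimination; KM, Theorem B.7)**.** *Let $Q_1,\dots,Q_L\in\mathrm{GL}(d)$. For every $\ell=1,\dots,L$, make the replacement*

$$(D_{\ell-1},\,O_\ell;\ Q_\ell,\,K_\ell,\,V_\ell,\,U_\ell)\ \mapsto\ (D_{\ell-1}Q_\ell,\ O_\ell Q_\ell;\ I_d,\ Q_\ell^{-1}K_\ell,\ Q_\ell^{-1}V_\ell,\ Q_\ell^{-1}U_\ell).\tag{2}$$

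*If the head is untied, leave $D_L$ and $W_{LM}$ unchanged. If it is tied, keep it tied to the new embedding $EQ_1$ and replace $D_L$ by $D_L(Q_1^\top)^{-1}$. The resulting network has every query matrix equal to $I_d$ and produces the same logits on every input.*

*Proof.* Let $H_\ell$ be the output of $\sigma$ in (1), so that $X_\ell=H_\ell D_\ell$. Drop the indices from the six matrices in (2). Multiplying out (1), the map $H_{\ell-1}\mapsto H_\ell$ is

$$H\ \mapsto\ \sigma\big(H\cdot DU+\mathrm{Att}(H\cdot DQ,\ H\cdot DK,\ H\cdot DV)\cdot OU\big).\tag{3}$$

Its five coefficients are blocks of the product

$$\begin{pmatrix}D\\ O\end{pmatrix}\begin{pmatrix}Q&K&V&U\end{pmatrix}=\begin{pmatrix}DQ\\ OQ\end{pmatrix}\begin{pmatrix}I_d&Q^{-1}K&Q^{-1}V&Q^{-1}U\end{pmatrix},\tag{4}$$

so (2) does not change this map. The network is the composition of these $L$ maps, followed by multiplication by $D_LW_{LM}$. This last matrix is also unchanged, since in the tied case $D_L(Q_1^\top)^{-1}(EQ_1)^\top=D_LE^\top$. □

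*Remark 2.2* (Where the weights come from). The replacement (2) need not be guessed. If the product (4) is to have a right factor beginning with $I_d$, then its left factor must be the first block column of the product. The new right factor is the reduced row echelon form of $(Q\ K\ V\ U)$.

*Remark 2.3* (Invertibility). KM assume $Q_\ell\in\mathrm{GL}(d)$ in their Lemma B.6, whose parameters appear in the statement of their theorem. Our hypotheses are therefore the same as theirs. Appendix B shows that the theorem is false without this assumption, whatever new weights are allowed.

**What has been removed.** The six matrices in (2) belong to one piece (3) and to no other, and their replacement involves only $Q_\ell$. A block in the usual sense contains $D_\ell$ in place of $D_{\ell-1}$, so its replacement involves both $Q_\ell$ and $Q_{\ell+1}$, and changes the function that it computes. This is why the earlier proof has to relate consecutive layers, and why ours does not. Table 1 lists the steps.

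*Table 1.* Steps in the two proofs of Theorem 2.1.

| Step | KM | This paper |
|---|---|---|
| Attention under a change of basis | Lemma 2.1, via Lemma A.1, Proposition A.2 and Observation A.3 | Not needed |
| One layer | Two-basis intertwining (Lemma B.6) | Equations (3) and (4) |
| Many layers | Induction on $\widetilde X_\ell=X_\ell\Theta_{\ell+1}$ | The same maps are composed |
| Tied head | One cancellation | One cancellation |

## 3 Absorbing Skip Connections into MLPs

**Setup.** In this section vectors are columns. Write $w_i^\top$ for the rows of $W_{\rm up}\in\mathbb R^{N\times d}$ and $a_i$ for the columns of $W_{\rm down}\in\mathbb R^{d\times N}$. The skip is *absorbed* at the same width if there are $v_j,b_j\in\mathbb R^d$ with

$$x+\sum_{i=1}^N a_i\,\sigma(w_i^\top x)=\sum_{j=1}^N b_j\,\sigma(v_j^\top x)\qquad\text{for all }x\in\mathbb R^d.\tag{5}$$

We assume only that, for every real $z$,

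$$\sigma(z)-\sigma(-z)=z,\qquad \lim_{t\to+\infty}\sigma(tz)/t=\mathrm{ReLU}(z).\tag{6}$$

Both conditions hold for $\sigma(z)=zF(z)$ whenever $F(z)+F(-z)=1$ and $F(z)\to1$ as $z\to+\infty$. This includes ReLU, GELU, SiLU and hard-swish.

**Theorem 3.1** (Identity absorption; contains KM, Theorems E.6 and E.8)**.** *Let $\sigma$ satisfy (6). Let the $w_i$ be non-zero and pairwise non-collinear, and let the $a_i$ be non-zero. Then (5) has a solution if and only if $\sum_{i\in S}a_iw_i^\top=-I_d$ for some $S\subseteq\{1,\dots,N\}$. Every such $S$ has $|S|\ge d$.*

*Proof.* The last claim follows by comparing ranks. For any $S$, the first condition in (6) gives

$$\sum_{i\notin S}a_i\,\sigma(w_i^\top x)+\sum_{i\in S}a_i\,\sigma(-w_i^\top x)=\sum_{i=1}^Na_i\,\sigma(w_i^\top x)-\sum_{i\in S}a_iw_i^\top x,\tag{7}$$

which proves sufficiency.

For necessity, evaluate (5) at $tx$, divide by $t$, and let $t\to+\infty$. The same weights then solve (5) for ReLU, so we may assume $\sigma=\mathrm{ReLU}$.

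Fix $i$, and let $J_i$ be the set of $j$ such that $v_j=c_jw_i$ with $c_j\ne0$. A real vector space is not a finite union of proper subspaces. Hence some $p\in w_i^\perp$ is orthogonal to none of the vectors $w_k,v_j$ lying outside $\mathbb Rw_i$. The neurons belonging to those vectors are linear near $p$.

Apply the second difference $f\mapsto f(p+e)+f(p-e)-2f(p)$ to (5), with $e=\varepsilon w_i$ and $\varepsilon>0$ small. It annihilates every term that is linear near $p$, and sends $\mathrm{ReLU}(c\,w_i^\top x)$ to $|c|\,w_i^\top e$. Dividing by $w_i^\top e$, we obtain

$$a_i=\sum_{j\in J_i}|c_j|\,b_j.$$

Thus the $N$ disjoint sets $J_i\subseteq\{1,\dots,N\}$ are non-empty, so they are singletons and exhaust the indices. After relabelling, $v_i=c_iw_i$ and $a_i=|c_i|b_i$. By positive homogeneity of ReLU, the right side of (5) is then the left side of (7) for $S=\{i:c_i<0\}$. Comparing the two equations gives $\sum_{i\in S}a_iw_i^\top=-I_d$. □

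## 4 Discussion and Conclusion

**Extensions.** The proof of Theorem 2.1 uses no property of the functions $\mathrm{Att}$ and $\sigma$, and does not require $K$ or $V$ to be square. It therefore already covers several variants that KM discuss separately: arbitrary masks, rotary embeddings, grouped queries, QK-normalisation, and gated MLPs (take $U=(W_{\rm gate}\mid W_{\rm val})$). An invertible $K$ or $V$ can play the role of $Q$ in (4), and this choice can be made separately in each layer.

**Scope.** Theorem 2.1 and its weights are not new; the contribution is the proof. As in KM, the theorem excludes normalisation of the residual stream. The earlier GELU argument also shows that every solution of (5) has $v_i=\pm w_i$ after relabelling. That fact is not part of the absorption theorem, and our limit does not recover it.

**Conclusion.** Query elimination is a statement about one matrix product per layer. The propagation of bases in the original proof comes from cutting the network between blocks, and disappears when the cut is moved to the MLP activations.

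## A Reductions with Both Skip Connections

We now restore the MLP skip. Starting from $X_0=H_0D_0$, layer $\ell$ computes

$$\begin{aligned}A_\ell&=\mathrm{Att}(X_{\ell-1}Q_\ell,\,X_{\ell-1}K_\ell,\,X_{\ell-1}V_\ell),\\ H_\ell&=\sigma\big((X_{\ell-1}+A_\ell O_\ell)U_\ell\big),\\ X_\ell&=X_{\ell-1}+A_\ell O_\ell+H_\ell D_\ell.\end{aligned}$$

Call $D_0$ and all $O_\ell,D_\ell$ the *writers*. Call $W_{LM}$ and all $Q_\ell,K_\ell,V_\ell,U_\ell$ the *readers*. As in KM, the reduced head is not required to be tied.

**Theorem A.1** (Single-Layer and Weight-Shared Elimination; KM, Theorems B.2 and B.8)**.** *Suppose $Q_j\in\mathrm{GL}(d)$. Replacing each writer $W$ by $WQ_j$ and each reader $R$ by $Q_j^{-1}R$ preserves the logits and makes the $j$-th query matrix $I_d$. If all layers share their weights, they still do afterwards, and every query matrix becomes $I_d$.*

*Proof.* Substitute $X_\ell=H_0D_0+\sum_{k=1}^{\ell}(A_kO_k+H_kD_k)$ into the formulas for the $A_\ell$, the $H_\ell$ and the logits. The resulting recursion contains the weights only through products $WR$ of a writer and a reader, and $(WQ_j)(Q_j^{-1}R)=WR$. The replacement is the same in every layer, so it preserves sharing. □

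## B Can Invertibility Be Dropped?

It cannot, even for one layer.

**Proposition B.1** (A query that cannot be eliminated)**.** *In (1), take $L=1$, $d=h=N=2$, $\sigma=\mathrm{ReLU}$, and the causal mask on sequences of length two. Let the vocabulary be $\{0,\dots,5\}^2$, with each token embedded as itself, and set*

$$E_P=0,\qquad W_{LM}=E^\top,\qquad Q_1=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad K_1=V_1=O_1=U_1=D_1=I_2.$$

*No network of the same architecture with query matrix $I_2$, tied or untied, has the same logits on all inputs.*

*Proof.* Let $s$ be the logistic function. On the input $(x,y)$, put $u=x-y$. The hidden activation is $2x$ at the first position and

$$z(y,u)=2y+\big(s(y_1u_1)\,u_1,\ s(y_1u_2)\,u_2\big)\tag{8}$$

at the second. The ReLU has no effect, because $z_i$ is $y_i$ plus a convex combination of $x_i$ and $y_i$. Suppose that a second network, with query matrix $I_2$, has the same logits.

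*Step 1 (removing its ReLU).* Since $E^\top$ has a right inverse, the hidden activations $\eta,\tilde\eta$ of the two networks at any position satisfy $\eta=\tilde\eta\,C$ for a fixed $2\times2$ matrix $C$. As $\eta$ takes the values $(2,0)$ and $(0,2)$, and $\tilde\eta\ge0$, the matrix $C$ is invertible and $C^{-1}$ has non-negative entries. Hence $\tilde\eta$ has positive entries whenever $\eta$ does. We restrict to tokens in $\{1,\dots,5\}^2$, on which the second network's ReLU therefore has no effect either.

*Step 2 (its form).* At the first position, $2x$ is the image of the second network's embedded input under a fixed $2\times2$ matrix. This matrix is invertible because the tokens span $\mathbb R^2$. The second network's embedding is thus an invertible affine function of the token, and so is its query $q(y)=(q_1(y),q_2(y))$ at the second position.

The difference between its two embedded positions is affine in $u$. So are the resulting key and value differences $\kappa_i(u)$ and $\nu_i(u)$ in head $i$. With $\tau=s-\frac12$, it follows that

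$$z(y,u)=\alpha(y,u)+\sum_{i=1}^2\tau\big(q_i(y)\,\kappa_i(u)\big)\,\nu_i(u)\,o_i\tag{9}$$

for an affine map $\alpha$ and fixed row vectors $o_1,o_2\in\mathbb R^2$.

*Step 3 (contradiction).* Since $q$ is invertible, one of its coordinates depends on $y_2$; by the symmetry of (9), say $q_1$. Choose a column vector $\lambda\ne0$ with $o_2\lambda=0$. Fix $y_1\in\{1,2\}$ and $u\in\{0,1\}^2$. Expression (8) is affine in $y_2$, so by (9) the function

$$T(y_2)=\tau\big(q_1(y)\,\kappa_1(u)\big)\,\nu_1(u)\,o_1\lambda$$

agrees with an affine function at $y_2=1,2,3,4$. By Rolle's theorem, $T''$ has at least two zeros. Since $\tau''$ has only one zero, this forces $\kappa_1(u)\,\nu_1(u)\,o_1\lambda=0$, and then $T=0$ because $\tau(0)=0$.

Thus $z\lambda$ agrees with the affine function $\alpha\lambda$ on this whole grid of pairs $(y,u)$. In particular, for each standard basis vector $e_i$, the difference $z(y,e_i)\lambda-z(y,0)\lambda$ is the same for $y_1=1$ and $y_1=2$. By (8) it equals $s(y_1)\lambda_i$. Hence $\lambda=0$, a contradiction. □
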